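# Tight Sample Size Bounds for Deep, Wide Neural Nets with Moderate Weights and Any Non-Affine Lipschitz Activation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Haussler's bounds on the capacity of feedforward nets use the slope and range of the squashing function but not its shape. We ask whether some shape is statistically cheaper than these bounds suggest. For fully connected nets that are wide and deep enough, none is.

Consider nets with $n$ inputs, width $n$, depth $d$ and $W$ parameters, with weights bounded by $b/n$ and biases by $b$. Suppose that $b$ lies between a fixed power of $\log W$ and $n$, and that $d$ exceeds a large constant times $(\log W/\log b)^2$. For every Lipschitz activation that is not affine, and all large $n$, the logarithm of the capacity at small scales $\epsilon$ is $\Theta(W\log(b^d/\epsilon))$. For small $\alpha,\nu,\delta$, the sample size needed under the ramp loss in Haussler's $d_\nu$ model is $\Theta((Wd\log b+\log(1/\delta))/(\alpha^2\nu))$. The implied constants are absolute.

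We also give a smooth sigmoid for which these formulas persist for all larger $b$. With unrestricted weights and the same size conditions, every continuous activation other than a polynomial gives pseudo dimension $\Omega(Wd\log n)$.

# 1 Introduction

The main application of Haussler's generalization of the PAC model [Hau92] is a sample size bound for feedforward neural nets. Suppose that a net has $W$ parameters and depth $d$, and that each unit beyond the first layer has Lipschitz bound $B\ge2$. For a fixed bounded Lipschitz loss, his Corollary 3 shows that

$$O\left(\frac1{\alpha^2\nu}\left(Wd\log B+W\log\frac1{\alpha\nu}+\log\frac1\delta\right)\right)$$

examples suffice. He leaves open whether this is tight, and whether the dependence on $B$ is needed.

The squashing function in this result can be any bounded monotone Lipschitz function. It may be analytic, or nearly linear over a long interval, or very rough. This suggests a further question. *Is there a squashing function that is cheaper than the others, so that nets built from it need substantially fewer examples?* To rule this out, one hard example is not enough. A matching lower bound is needed for every squashing function.

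We prove such a bound for deep, wide nets. The proof uses neither monotonicity nor boundedness, so we speak of *activations* from now on.

## 1.1 The networks considered

Fix an activation $\sigma:\Re\to\Re$, integers $n,d$, and $2\le b\le\infty$. Our nets have $n$ inputs in $[0,1]$, which form layer 0, then $d-1$ hidden layers of $n$ units each, and one output unit in layer $d$. Each unit computes $\sigma(\theta+\sum_jw_jx_j)$ from the outputs $x_j$ of the preceding layer, where

$$|w_j|\le b/n,\qquad |\theta|\le b.$$

The resulting decision rule space is denoted by $\mathcal H$. It has $W=(n+1)(n(d-1)+1)$ parameters. Thus $b=n$ gives weights in $[-1,1]$, and $b=\sqrt n$ gives the scale commonly used at initialization. If $\sigma$ has Lipschitz bound $L$, we may take $B=Lb$ above.

Put $\bar b=\min(b,n)$. Throughout we assume

$$\bar b\ge(\log W)^{100},\qquad d\ge10^6\left(\frac{\log W}{\log\bar b}\right)^2.\tag{1}$$

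We have not tried to reduce these constants. If $b$ is at least a fixed positive power of $n$ and $d$ is at most polynomial in $n$, then (1) holds once $n$ is large and $d$ exceeds a constant.

Fix two interior points $a_0<a_1$ of the range of $\sigma$, and let $\gamma=a_1-a_0$. We measure $\mathcal H$ in three ways.

1. The *margin dimension* $V$ is the size of the largest set of inputs on which $\mathcal H$ realizes every pattern of the events $h(x)\le a_0$ and $h(x)\ge a_1$. It is at most the pseudo dimension $\mathbf{dim_P}(\mathcal H)$.

2. The *capacity* $\mathcal C(\epsilon)$ is the supremum, over probability measures $P$ on the inputs, of the size of the smallest $\epsilon$-cover of $\mathcal H$ in $L^1(P)$.

3. The *sample complexity* $m(\alpha,\nu,\delta)$ is the least sample size at which some learning method succeeds with probability at least $1-\delta$ under every distribution. Success means that the risk $r$ of the returned rule and the optimal risk $r^*$ in $\mathcal H$ satisfy
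$$d_\nu(r,r^*)=\frac{|r-r^*|}{\nu+r+r^*}\le\alpha.$$

For lower bounds we use the *ramp loss* $l(y,a)=|y-\pi(a)|$ with $y\in\{0,1\}$. Here $\pi$ is 0 below $a_0$, 1 above $a_1$, and linear in between.

## 1.2 Summary of the results and of earlier work

Let $\sigma$ be Lipschitz and not affine, let $b\le n$, and assume (1). Theorems 1 and 2 show that for large $n$ and small $\epsilon,\alpha,\nu,\delta$,

$$V\asymp Wd\log b,\qquad \log\mathcal C(\epsilon)\asymp W\log\frac{b^d}\epsilon,\qquad m(\alpha,\nu,\delta)\asymp\frac{Wd\log b+\log(1/\delta)}{\alpha^2\nu},$$

the last for the ramp loss. The activation affects only how large $n$ must be. The same formulas hold for $b\le n^K$, with constants depending on $K$.

In this range Haussler's capacity bound (his Theorem 11) therefore has the right order for every non-constant Lipschitz squashing function, and so does the first term of his sample size bound. The term $W\log(1/\alpha\nu)$ can be deleted. For this deletion we use our bounds on the biases and first layer weights, which he does not need.

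For larger weights the activation does matter. Theorem 3 gives a smooth sigmoid for which the formulas hold for all $b$ satisfying (1). So the dependence on the Lipschitz bounds is needed in full. Theorem 4 treats unrestricted weights. There every continuous non-polynomial activation gives pseudo dimension $\Omega(Wd\log n)$, while a fixed polynomial gives $O(Wd)$.

Most earlier lower bounds leave the weights unrestricted. Maass [Maa94] matched the $O(W\log W)$ bound of [BH89] for threshold nets, and Koiran and Sontag [KS97] found sigmoid nets of quadratic VC dimension. Bartlett, Maiorov and Meir [BMM98] obtained $\Omega(Wd)$. Bartlett, Harvey, Liaw and Mehrabian [BHLM19] improved this to $\Omega(Wd\log(W/d))$ for the ReLU, and proved $O(Wd\log W)$ for piecewise linear activations. Such constructions pass to smooth sigmoids through limits in which units imitate linear and threshold gates. These limits give no useful control of $b$. Sontag [Son92] gave a sigmoid with infinite VC dimension, which shows that some dependence on $b$ is needed but does not give its order in a deep net.

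For bounded weights, the closest work is that of Ou and Bölcskei [OB24]; see also [DSX26]. They determine the order of the metric entropy of ReLU nets, and allow low input dimension and much smaller nets than we do. Their arguments are specific to the ReLU. We know of no earlier matching lower bound for deep nets with bounded weights and the logistic activation.

## 1.3 The methods used

As in [BMM98, BHLM19], each weight stores many bits, and the input says which bit of which weight is to be read. The difficulty is precision. A weight must hold about $d\log b$ bits, and an approximate imitation of a ReLU circuit would lose nearly all of them.

We avoid imitation in two ways. First, a finite difference identity lets any non-affine activation switch a signal off *exactly*. Hence a stored weight can be selected with no interference from the others. Second, we do not store bits as binary digits. We store them as the itinerary of a point under a map that is known only to stretch each of several intervals across all of them. The intermediate value theorem then supplies the required weight.

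Finite differences are a standard tool in approximation by nets [Pin99], and interval maps of this kind have been used to study depth [Tel16, CNPW20]. Our special sigmoid combines Sontag's idea of hiding a function in the even part of a sigmoid [Son92] with Maiorov and Pinkus's idea of listing functions along its tail [MP99]. The upper bounds use a standard parameter grid (see [AB99]) and chaining. Chaining was applied to the $d_\nu$ metric by Li, Long and Srinivasan [LLS01].

## 1.4 Organization and notation

Section 2 gives the upper bounds. Sections 3 and 4 construct the storage and reading devices, and section 5 joins them into one net. The theorems are stated and proved in section 6. Two statistical arguments are deferred to the appendix.

We write $\log$ for the base 2 logarithm and $f^t$ for the $t$-th iterate of a map $f$. "Large $n$" means $n\ge n_0(\sigma,a_0,a_1)$. Set

$$p=2^{\lfloor(\log\bar b)/50\rfloor},\qquad R=\left\lceil\frac{\log W}{\log p}\right\rceil,\qquad N=\lfloor n/56\rfloor.$$

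By (1), $p$ tends to infinity with $n$, and for large $n$

$$\bar b^{1/51}\le p\le\bar b^{1/50},\qquad p^R\ge W,\qquad R\le p\le N,\qquad d\ge48R^2.\tag{2}$$

A *$\sigma$-sum* of *size* $Q$ is a function $z\mapsto c_0+\sum_{i=1}^Qc_i\sigma(w_iz+\theta_i)$. Its *height* is the largest absolute value among the $c_i,w_i,\theta_i$.

We use the theorem of Leshno, Lin, Pinkus and Schocken [LLPS93]: if $\sigma$ is continuous and not a polynomial, the span of the functions $\sigma(wz+\theta)$ is dense in the continuous functions on every compact subset of $\Re$. Note that a Lipschitz function that is not affine is not a polynomial.

# 2 Upper bounds from uniform covers

**Lemma 1** *Let $\sigma$ be Lipschitz, $b<\infty$, and $n$ large. For $0<\epsilon\le1$, $\mathcal H$ has an $\epsilon$-cover in the supremum norm of size at most $(b^{5d}/\epsilon)^W$.*

**Proof.** Let $L\ge1$ be a Lipschitz bound for $\sigma$, and put $H=1+|\sigma(0)|+2Lb$. By induction, the outputs in layer $t$ are at most $H^t$ in absolute value. Suppose that the parameters of two nets differ by at most $u$. The largest difference $\Delta_t$ between their outputs in layer $t$ satisfies

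$$\Delta_t\le Lb\,\Delta_{t-1}+2LnuH^{t-1}.$$

Since $Lb\le H/2$, this gives $\Delta_t\le4LnuH^{t-1}$. So a grid with at most $1+4LbnH^d/\epsilon$ values per parameter yields an $\epsilon$-cover. By (1) we have $n\le b^d$, and for large $n$ we have $H\le b^2$ and $5L\le b$. The number of values is then at most $b^{3d+2}/\epsilon$. □

Covers in the supremum norm give uniform convergence in $d_\nu$ with no logarithmic factor in $\alpha$ or $\nu$.

**Lemma 2** *Let $\mathbf F$ be a permissible class of functions into $[0,1]$, and let $D\ge1$. Suppose that for each $0<u\le1$ it has a $u$-cover in the supremum norm by at most $(e/u)^D$ measurable functions. Let $\nu>0$ and $0<\alpha,\delta<1$. For an independent sample of size*

$$m\ge\frac{64}{\alpha^2\nu}\left(5D+\ln\frac4\delta\right),$$

*with probability at least $1-\delta$ every $f\in\mathbf F$ satisfies $d_\nu(\widehat{\mathbf E}f,\mathbf Ef)\le\alpha$.*

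The proof is in section 8.1.

# 3 Exact storage of real numbers

Let $\sigma$ be continuous and not affine. Then $\tau(z)=\sigma(z+\kappa)-\sigma(z)$ is non-constant for some $\kappa$, since otherwise $\sigma-\sigma(0)$ would be additive and hence linear. Choose $v_0$ so that $\tau(v_0)$ is interior to the range of $\tau$. If $\sigma$ is Lipschitz, choose $v_0$ with $\tau'(v_0)\ne0$; every non-constant Lipschitz function has such a point. Put

$$\psi(u)=\tau(v_0+u)-\tau(v_0).$$

Then $\psi(0)=0$, and for every real $u$ and every $\xi\in\{0,1\}$,

$$\sigma(v_0+u+\kappa\xi)-\sigma(v_0+u)-\sigma(v_0+\kappa\xi)+\sigma(v_0)=\xi\,\psi(u).\tag{3}$$

We call the four units on the left a *switch* with *input* $u$ and *control* $\xi$. When their outputs are read with weights $\pm\lambda$, the switch has *value* $\lambda\xi\psi(u)$.

An integer in $[0,p^R)$ is written with $R$ digits in base $p$, most significant first. It is *presented* by $Rp$ bits, one for each position and each possible digit, saying whether that digit occurs there.

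**Definition 1** *Bank number $\ell$ holds numbers $w_{ij}$, $0\le i,j<N$, and receives three presented integers $\ell^*,i^*,j^*$, with $i^*,j^*<N$. It has four consecutive parts.*

1. *A chain of $R$ switches, the first with constant input $u_0$ and each later one fed by its predecessor. Their controls say whether the successive digits of $\ell^*$ agree with those of $\ell$.*

2. *A tree with one switch for each nonempty prefix of the digit strings of $0,\dots,N-1$. The control says whether $j^*$ agrees with that prefix in the prefix's last position. The input is the value of the parent, or of the end of the chain for a prefix of length one. Let $c_j$ be the value at leaf $j$.*

3. *A second tree of the same shape, controlled in the same way by $i^*$, in which signals flow from the leaves to the top. Leaf $i$ has input $\sum_jw_{ij}c_j$. Every other switch has as input the sum of the values of its children.*

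4. *An amplifier, which applies the map $A=G\psi$ a total of $9R^2$ times to the sum of the values at the top level of the second tree.*

*The switches in parts 1 and 2 use $\lambda=\lambda_1$, and those in part 3 use $\lambda=\lambda_2$.*

A bank occupies $3R+9R^2\le12R^2$ layers. Each tree has at most $2N+R$ switches. So the bank has at most $4(4N+3R)\le n/2$ switch units, and $18R^2$ amplifier units.

**Lemma 3** *The output of bank $\ell$ is 0 if $\ell^*\ne\ell$. Otherwise it is $\Phi(w_{i^*j^*})$, for a continuous function $\Phi$ that does not depend on the stored numbers.*

*For any $k\ge p$, the parameters can be chosen so that $\Phi$ takes every value in $[0,k+2]$. If $\sigma$ is Lipschitz and $n$ is large, we may take $u_0=\lambda_1=\lambda_2=1/n$ and $G=k^2$, and then these values are all taken on $[-1,1]$.*

**Proof.** Write $\phi_1=\lambda_1\psi$ and $\phi_2=\lambda_2\psi$. By (3), a switch has value 0 whenever its input or its control is 0. Hence all the $c_j$ vanish, except that $c_{j^*}=\phi_1^{2R}(u_0)$ when $\ell^*=\ell$.

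In the second tree, among the top level switches, and among the children of any switch on the path to $i^*$, only the one on that path has control 1. The first assertion follows, with

$$\Phi(w)=A^{9R^2}\Big(\phi_2^R\big(w\,\phi_1^{2R}(u_0)\big)\Big).$$

For general $\sigma$, choose $u_0$ with $\psi(u_0)\ne0$ and put $\lambda_1=u_0/\psi(u_0)$. Then $\phi_1(u_0)=u_0\ne0$. Choose an interval $I\supseteq[0,k+2]$, bounded and so long that $\psi(I)$ is a neighborhood of 0. Take $\lambda_2=G$ so large that $G\psi(I)\supseteq I$. Then the range of $\Phi$ contains $I$.

Now let $\sigma$ be Lipschitz. There is $c_\sigma>0$ such that, for $0<|u|\le c_\sigma$, the ratio $\psi(u)/u$ has constant sign and absolute value at least $c_\sigma$. Let $\phi=\psi/n$. For large $n$ and $0<|u|\le1/n$,

$$|u|/n^2\le|\phi(u)|\le|u|,$$

and $\phi(u)$ and $\phi(-u)$ have opposite signs. As $w$ runs over $[-1,1]$, the input to the amplifier therefore covers the interval around 0 of radius $n^{-6R-1}$. This radius is at least $k^{-7R^2}$, since $n\le p^R\le k^R$.

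For large $k$, the image of $[-u,u]$ under $A=k^2\psi$ contains the interval around 0 of radius

$$c_\sigma k^2\min(u,c_\sigma)\ge\min(ku,\,k+2).$$

After $9R^2$ applications the radius is at least $k+2$. □

# 4 Reading bits from a stored number

Let $k$ be a power of 2. We first define a table $\chi$ on the integers. For $1\le s\le k$ and $0\le r<\log k$, let $\chi(s+(k+1)r)$ be the $r$-th binary digit of $s-1$. Let $\chi$ be 0 elsewhere. For large $k$ it vanishes outside $[1,k^2]$.

**Definition 2** *A $k$-reader consists of $\sigma$-sums $f$ and $T$ and a number $0<\eta\le1/4$ such that*

1. *$|f^t(0)|\le\eta$ for all $t\ge0$;*
2. *$f([s,s+\eta])\supseteq[1,k+1]$ for $s=1,\dots,k$;*
3. *$|T(z)-\chi(j)|\le1/8$ whenever $j\in\{0,\dots,k^3\}$ and $|z-j|\le\eta$.*

*Its size and height are the larger of those of $f$ and $T$.*

**Lemma 4** *For all sufficiently large $k$ the following hold.*

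1. *If $\sigma$ is continuous and not a polynomial, there is a $k$-reader of size at most $k^3+1$.*
2. *If $\sigma$ is Lipschitz and not affine, there is a $k$-reader of size at most $k^{18}$ and height at most $k^{10}$.*
3. *For one activation $\sigma^*$, independent of $k$, there is a $k$-reader of size 2 and height at most $k^{10}$. This $\sigma^*$ is bounded, strictly increasing, Lipschitz and infinitely differentiable, and $\sigma^*(z)=z$ on $[-1,1]$.*

**Proof.** For part (1), the density theorem shows that the restrictions of the functions $\sigma(wz+\theta)$ to any $Q$ points span $\Re^Q$. Hence any values at $Q$ points can be interpolated by a $\sigma$-sum of size $Q$. Let $T$ interpolate $\chi$ on $\{0,\dots,k^3\}$, and choose $\eta$ by continuity. Then let $f$ interpolate the values $f(0)=0$, $f(s)=k+1$ and $f(s+\eta)=1$.

For part (2) we first build a spike. The function $\psi$ is Lipschitz, and it is bounded because $\sigma$ is Lipschitz. Choose $u_1$ with $\psi(u_1)\ne0$, and let

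$$\omega(z)=\frac{\psi(z+u_1)-\psi(z)}{\psi(u_1)}.$$

This is a Lipschitz $\sigma$-sum of size 4 with $\omega(0)=1$. The integral $\int_0^z\omega$ is bounded in $z$, since it telescopes to integrals of $\psi$ over two intervals of length $|u_1|$. Put

$$\rho(z)=\frac1J\sum_{i=1}^J\omega(iz/J),\qquad J=k^{15}.$$

This is a Riemann sum for $z^{-1}\int_0^z\omega$. So, with $C_\sigma$ depending only on $\sigma$,

$$|\rho(z)-1|\le C_\sigma|z|,\qquad|\rho(z)|\le C_\sigma\left(\frac1{|z|}+\frac{|z|}J\right).\tag{4}$$

Now take

$$\eta=k^{-4},\qquad f(z)=2k\sum_{s=1}^k\rho\big(k^7(z-s)\big),\qquad T(z)=\sum_j\chi(j)\,\rho\big(k^3(z-j)\big).$$

By (4), the terms of $f$ with $1/2\le|z-s|\le2k$ contribute at most $8C_\sigma k^{-5}\le\eta$ in absolute value altogether. Thus $f$ maps $[-\eta,\eta]$ into itself, which gives property 1. Also

$$f(s)\ge2k-\eta\ge k+1,\qquad f(s+\eta)\le4C_\sigma k^{-2}+\eta\le1,$$

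which gives property 2.

If $|z-j|\le\eta$ with $0\le j\le k^3$, the $j$-th term of $T$ is within $C_\sigma/k$ of $\chi(j)$. There are at most $k^2$ other terms, each at most $4C_\sigma k^{-3}$ in absolute value. This gives property 3. The size is at most $4k^{17}$ and the height is $O(k^8)$.

For part (3), take a smooth function $\varphi$ that equals 1 on $[-1/8,1/8]$ and vanishes outside $(-1/4,1/4)$. The functions

$$f_k(z)=2k\sum_{s=1}^k\varphi(2(z-s)),\qquad T_k(z)=\sum_j\chi(j)\varphi(z-j)$$

have properties 1–3 with $\eta=1/8$. These properties involve only arguments in $I_k=[-1,k^3+1]$.

Let $\sigma_0$ be odd, smooth and bounded, with $\sigma_0(z)=z$ on $[-1,1]$ and $\min(1,z^{-2})\le\sigma_0'(z)\le1$. Summing over the powers of 2 beyond a large constant, put

$$\sigma^*(z)=\sigma_0(z)+\sum_kk^{-10}\big(f_k(z-k^4)+T_k(z-2k^4)\big).$$

The added terms are supported in the windows $k^4+I_k$ and $2k^4+I_k$, which are disjoint and lie on the positive axis. Their derivatives are $O(k^{-9})$, while $\sigma_0'\ge1/(9k^8)$ in those windows. So $\sigma^*$ has the stated shape. Since $\sigma_0$ is odd,

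$$f_k(z)=k^{10}\big(\sigma^*(z+k^4)+\sigma^*(-z-k^4)\big)\qquad(z\in I_k).$$

The same formula with $2k^4$ in place of $k^4$ gives $T_k$. □

# 5 Assembling the network

**Lemma 5** *Let $\sigma$ be continuous and not a polynomial, and let $n$ be large. Let $k\ge p$ be a power of 2, with $k=p$ unless $\sigma(z)=z$ on $[0,1]$. Suppose that there is a $k$-reader of size at most $p^{18}$. If $b<\infty$, suppose also that $\sigma$ is Lipschitz, that the reader has height at most $k^{10}$, and that $k^{50}\le b$. Then, for an absolute constant $c>0$,*

1. *$V\ge cWd\log k$;*
2. *there are $M$ inputs, with $cW\le M\le W$, on which $\mathcal H$ realizes every vector in $[a_0,a_1]^M$.*

**Proof.** We describe the net, then choose the stored numbers, and finally check the width and the weights.

*The inputs.* A *cell* is a triple $(\ell,i,j)$ with $1\le\ell\le d/4$ and $0\le i,j<N$. The number of cells is $M=\lfloor d/4\rfloor N^2$, which lies between $cW$ and $W$. A *query* consists of a cell $(\ell^*,i^*,j^*)$, an integer time $t^*$ with $d/2\le t^*\le d-3$, and a bit position $0\le r<\log k$. There are at least $M(d/4)\log k$ queries.

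The input for a query presents $\ell^*,i^*,j^*,t^*$ as in section 3. If $k=p$, it gives $r$ as a sum of $\log k$ bits. Otherwise it gives the single number $r/\log k$.

Choose $\theta_0,\theta_1$ with $\sigma(\theta_0)<a_0$ and $\sigma(\theta_1)>a_1$, and write

$$o(y)=\sigma(\theta_0+(\theta_1-\theta_0)y).$$

A bit $\xi$ is an affine function of $o(\xi)$, so one unit per layer carries it forward exactly. When the number $r/\log k$ is used, $\sigma$ itself carries it exactly. Thus the query is available in every layer.

*The computation.* Choose $0<\zeta\le1/8$ such that $o(y)\le a_0$ for $|y|\le\zeta$ and $o(y)\ge a_1$ for $|y-1|\le\zeta$. By the density theorem there is a $\sigma$-sum $g$, depending only on $\sigma,a_0,a_1$, with

$$|g(y)-\xi|\le\zeta\quad\text{whenever }\xi\in\{0,1\}\text{ and }|y-\xi|\le1/4.$$

Start bank $\ell$ in layer $\ell$. Its output appears in layer $t_\ell=\ell+3R+9R^2-1$, and $t_\ell\le d/2$ by (2). Let $u_t$ be the output of the bank that ends in layer $t$, or 0 if there is none.

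Let $\mu_t$ be the number of digit positions in which $t$ differs from $t^*$. For fixed $t$ this is an affine function of the presented bits. Starting from $z_0=y_0=0$, the net computes

$$z_t=f(z_{t-1})+u_t\qquad(1\le t\le d-3),$$

$$y_{t+1}=g(y_t)+T\big(z_t+(k+1)(r+\mu_t\log k)\big)\qquad(0\le t\le d-3).$$

It then computes $y_{d-1}=g(y_{d-2})$ and outputs $o(y_{d-1})$. Each $z_t$ and $y_t$ is an affine function of the units in layer $t$, so this is a layered net of depth $d$.

*The stored numbers.* By Lemma 3, the output on a query depends only on the number $w$ stored in the queried cell, and on none of the other stored numbers. Moreover, the sequence $(z_t)$ does not depend on $t^*$ or $r$. We can therefore treat one cell at a time.

Fix a cell in bank $\ell$, and prescribe a label in $\{0,1\}$ for each of its queries. For $d/2\le t\le d-3$, choose $s_t\in\{1,\dots,k\}$ so that the binary digits of $s_t-1$ are the labels at time $t$. Let $s_t=1$ for $t_\ell\le t<d/2$.

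Taking preimages backwards from $t=d-3$, property 2 of the reader gives a point $z^*\in[1,k+1]$ with

$$f^{\,t-t_\ell}(z^*)\in[s_t,s_t+\eta]\qquad(t_\ell\le t\le d-3).$$

All other banks output 0. So $z_t=f^t(0)\in[-\eta,\eta]$ for $t<t_\ell$, and $z_{t_\ell}=f^{t_\ell}(0)+\Phi(w)$. By Lemma 3 we can choose $w$ so that $z_{t_\ell}=z^*$.

With this choice, every argument of $T$ is within $\eta$ of an integer between 0 and $(k+1)(R+1)\log k\le k^3$. If $t\ne t^*$, then $\mu_t\ge1$, so this integer is at least $(k+1)\log k$ and $\chi$ vanishes there. If $t=t^*$, the value of $\chi$ is the prescribed label.

By induction, $y_t$ is within $\zeta+1/8\le1/4$ of 0 for $t\le t^*$, and within $1/4$ of the label for $t>t^*$. Hence $y_{d-1}$ is within $\zeta$ of the label. The output is at most $a_0$ for label 0 and at least $a_1$ for label 1, which gives (1).

For (2), keep one query from each cell. Its output is a continuous function of that cell's stored number alone. It takes a value at most $a_0$ and a value at least $a_1$, and so it takes every value in between.

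*Width and weights.* The banks have the same shape and start in different layers. So one layer contains no more bank units of either kind than one whole bank does. In particular it has at most $n/2$ switch units.

Call all other units in use, including the inputs, *auxiliary*. Their number in a layer is at most

$$(4Rp+p)+18R^2+2p^{18}+O(1)\le3p^{18}\le n/2.$$

The four terms count the query, the amplifiers, the reader and $g$. Unused units receive zero outgoing weights. This completes the proof when $b=\infty$.

Suppose that $b<\infty$, and use the Lipschitz case of Lemma 3. Every weight leaving a switch unit is then at most $1/n$ in absolute value.

The query bits, the amplifier values, $z_t$, $y_t$ and the arguments of $T$ are affine functions of auxiliary units, with coefficients and constant terms $O(k^{10})$. Apart from switch values, each unit receives at most one of these quantities, multiplied and shifted by amounts $O(k^{10})$. The implied constants depend only on $\sigma,a_0,a_1$. So for large $n$, all biases and all weights leaving auxiliary units are at most $k^{21}\le b$ in absolute value.

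Now replace each auxiliary unit by $\lfloor n/(6p^{18})\rfloor\ge n/(12p^{18})$ identical copies, and divide its outgoing weights equally among them. For the inputs this means repeating coordinates. The width is still at most $n$, the computation is unchanged, and every weight is at most $12k^{39}/n\le b/n$. □

# 6 Capacity and sample size for arbitrary activations

In the following theorems (1) is assumed, $n\ge n_0(\sigma,a_0,a_1)$, and $c,C$ are positive absolute constants.

**Theorem 1** *Let $\sigma$ be Lipschitz and not affine, and let $b<\infty$. Then*

$$cWd\log\bar b\le V\le CWd\log b,$$

*and for $0<\epsilon\le\min(1,\gamma/16)$,*

$$cW\log\frac{\bar b^{\,d}}\epsilon\le\log\mathcal C(\epsilon)\le CW\log\frac{b^d}\epsilon.$$

**Proof.** Apply Lemma 5 with $k=p$ and the reader of Lemma 4(2). Since $\log p\ge(\log\bar b)/51$, this gives the lower bound on $V$. The upper bound on $\mathcal C(\epsilon)$ follows from Lemma 1.

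Put the uniform measure on $v$ points on which all patterns are realized, and choose one rule for each pattern. If two of these rules lie in one ball of radius $\epsilon\le\gamma/16$, their patterns differ in at most $v/8$ places. By Hoeffding's inequality such a ball contains at most $2^ve^{-v/4}$ of the rules. Hence

$$\ln\mathcal C(\epsilon)\ge V/4.\tag{5}$$

Taking $\epsilon=\min(1,\gamma/16)$ gives the upper bound on $V$ for large $n$.

Next put the uniform measure on the $M$ points of Lemma 5(2). An $L^1$ ball of radius $\epsilon$ then has volume $(2\epsilon M)^M/M!\le(2e\epsilon)^M$ in $\Re^M$. Comparing with the volume of the cube gives

$$\ln\mathcal C(\epsilon)\ge M\ln(1/\epsilon)-M\ln(2e/\gamma).\tag{6}$$

For large $n$ we have $M\ln(2e/\gamma)\le V/8$. Averaging (5) and (6) gives the lower bound on the capacity. □

**Theorem 2** *Under the assumptions of Theorem 1, let $0<\alpha\le1/20$, $0<\nu\le1$ and $0<\delta\le1/8$. For the ramp loss,*

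$$\frac c{\alpha^2\nu}\left(Wd\log\bar b+\log\frac1\delta\right)\le m(\alpha,\nu,\delta)\le\frac C{\alpha^2\nu}\left(Wd\log b+\log\frac1\delta\right).$$

*The lower bound also applies to methods that return rules outside $\mathcal H$. The upper bound is achieved by minimizing empirical risk, and holds for every loss into $[0,1]$ that is $b$-Lipschitz in the action.*

**Proof.** For such a loss, Lemma 1 with $\epsilon=u/b$ shows that the class of loss functions satisfies the hypothesis of Lemma 2 with $D=6Wd\ln b$. The class is permissible because it is continuous in finitely many real parameters. By Lemma 1 of [Hau92], uniform convergence with parameters $\alpha/3,\nu,\delta/2$ implies that minimizing empirical risk succeeds with parameters $\alpha,\nu,\delta$. The ramp loss is covered, since $1/\gamma\le b$ for large $n$.

In section 8.2 we show that any method needs at least $c(V+\log(1/\delta))/(\alpha^2\nu)$ examples under the ramp loss. The lower bound now follows from Theorem 1. □

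For $b\le n$ the two sides of each estimate agree up to absolute constants. For $b\le n^K$ they agree up to a factor $O(K)$. For still larger $b$, the upper bounds remain sharp for at least one squashing function.

**Theorem 3** *For the smooth sigmoid $\sigma^*$ of Lemma 4, the lower bounds in Theorems 1 and 2 hold with $b$ in place of $\bar b$, for every finite $b$ satisfying (1).*

**Proof.** Apply Lemma 5 with $k=2^{\lfloor(\log b)/50\rfloor}\ge p$ and the reader of Lemma 4(3). This gives $V\ge cWd\log b$, together with the cube of Lemma 5(2). The remaining arguments are unchanged. □

By contrast, the squashing function $\min(1,\max(0,z))$ has $V=O(Wd\log W)$ for every $b$ [BHLM19]. So when $d$ is polynomial in $n$ and $\log b/\log n\to\infty$, two squashing functions can differ by an unbounded factor. In this sense polynomial size is the exact upper limit on the weights for which the activation is irrelevant.

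Finally we remove both the bound on the weights and the Lipschitz condition.

**Theorem 4** *Let $\sigma$ be continuous and non-constant, and let $b=\infty$. If $\sigma$ is not a polynomial, then*

$$\mathbf{dim_P}(\mathcal H)\ge V\ge cWd\log n.$$

*If $\sigma$ is a polynomial of degree $q$, then $\mathbf{dim_P}(\mathcal H)\le CWd\log(q+1)$.*

**Proof.** The first assertion is Lemma 5 with $k=p$ and the reader of Lemma 4(1).

In the second case the output is a polynomial of degree at most $2(q+1)^d$ in the parameters and inputs. Goldberg and Jerrum [GJ95] show that a class defined by one polynomial inequality of degree $\Delta$ with $W$ real parameters has VC dimension at most $2W\log(8e\Delta)$. Apply this to the sets $\{(x,t):h(x)>t\}$. □

# 7 Conclusion

For wide, deep nets with weights of moderate size, the choice of a non-affine Lipschitz activation changes the worst case sample size by at most a constant factor. The depth and Lipschitz terms in Haussler's bounds are attained for every such activation. With unrestricted weights, the condition that guarantees the factor $\log n$ is the one that guarantees universal approximation: the activation must not be a polynomial.

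Several cases remain open. First, our depth requirement is large, and we say nothing about nets with one or two hidden layers. Some relation between $b$, $d$ and $n$ is needed, since for fixed $b$ and $d$ the margin dimension of a sigmoid net grows only logarithmically with $n$ [Bar98]. We do not know whether the square in (1), or the condition $\bar b\ge(\log W)^{100}$, can be removed.

Second, our nets have as many inputs as hidden units per layer, and use one activation throughout. Exact cancellation in (3) relies on the second feature.

Third, for superpolynomial weights we have not determined the order for the logistic function. There the results of [KM97] give an upper bound that is independent of $b$ but much larger in $W$.

# 8 Appendix

## 8.1 Proof of Lemma 2

For $f\in\mathbf F$ and $j\ge1$, let $\tilde f_j$ be an element of the $4^{-j}$-cover within $4^{-j}$ of $f$. Put $f_j=\max(0,\tilde f_j-4^{-j})$ and $f_0=0$. Then

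$$0\le f_j\le f\le f_j+2\cdot4^{-j}\qquad(j\ge0).$$

So $f$ is the uniformly convergent sum of the increments $g_j=f_j-f_{j-1}$, and

$$|g_j|\le\min(f,\ 8\cdot4^{-j}),\qquad\mathbf Eg_j^2\le8\cdot4^{-j}\,\mathbf Ef.$$

As $f$ varies there are at most $(e4^j)^{2D}\le e^{5Dj}$ different functions $g_j$.

By Bernstein's inequality, a fixed bounded function $g$ satisfies

$$|\widehat{\mathbf E}g-\mathbf Eg|\le\sqrt{\frac{2x\,\mathbf Eg^2}m}+\frac{4x\|g\|_\infty}{3m}$$

except with probability $2e^{-x}$. Put $t=5D+\ln(4/\delta)$, and apply this to every $g_j$ with $x=jt$. The total exceptional probability is at most $\sum_{j\ge1}2(\delta/4)^j\le\delta$.

Outside the exceptional event, summing over $j$ gives, for every $f\in\mathbf F$,

$$|\widehat{\mathbf E}f-\mathbf Ef|\le8\sqrt{\frac{t\,\mathbf Ef}m}+\frac{5t}m.$$

Since $t/m\le\alpha^2\nu/64$, the right side is at most

$$\alpha\sqrt{\nu\,\mathbf Ef}+\alpha\nu/2\le\alpha(\nu+\mathbf Ef).$$

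Hence $d_\nu(\widehat{\mathbf E}f,\mathbf Ef)\le\alpha$. □

## 8.2 From margin dimension to sample size

This is the usual argument of Assouad. The two information inequalities we use can be found in [Tsy09, Chapter 2].

Let $x_0,\dots,x_U$ be points on which all patterns are realized, and put $\beta=5\alpha\le1/4$. For $\xi\in\{0,1\}^U$ define a distribution $P_\xi$ as follows. With probability $1-\nu$ the example is $(x_0,0)$. Otherwise the instance is $x_i$, with $i$ uniform in $\{1,\dots,U\}$, and the outcome equals $\xi_i$ with probability $1/2+\beta$.

The optimal risk in $\mathcal H$ is $r^*=\nu(1/2-\beta)$. Any rule $h$ has risk $r\ge r^*+2\beta\nu\Delta$, where

$$\Delta=\frac1U\sum_{i=1}^U|\pi(h(x_i))-\xi_i|.$$

If $\Delta\ge1/4$, then $d_\nu(r,r^*)\ge\beta/(4+\beta)>\alpha$, so the method fails.

When $\xi$ and $\xi'$ differ in one place, the Kullback-Leibler divergence between the corresponding samples of size $m$ is

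$$K=\frac{m\nu}U\cdot2\beta\ln\frac{1+2\beta}{1-2\beta}\le\frac{16m\nu\beta^2}U.$$

Suppose that $m\le U/(128\nu\beta^2)$. By Pinsker's inequality, the two samples are within total variation distance $\sqrt{K/2}\le1/4$. Averaging over $\xi$ gives $\mathbf E\Delta\ge3/8$. So for some $\xi$ we have $\mathbf{Pr}(\Delta\ge1/4)\ge1/6>\delta$. Taking $U=V-1$ shows that

$$m(\alpha,\nu,\delta)>\frac{V-1}{128\nu\beta^2}.$$

Now take $U=1$. No rule has $\Delta<1/4$ for both values of $\xi$. By the Bretagnolle-Huber inequality, the two failure probabilities sum to at least $e^{-K}/2$. Hence

$$m(\alpha,\nu,\delta)\ge\frac{\ln(1/(4\delta))}{16\nu\beta^2}.$$

Since $\delta\le1/8$, we have $\ln(1/(4\delta))\ge\frac13\ln(1/\delta)$. Averaging the two bounds gives the estimate used in Theorem 2. □
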